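# NEAR-OPTIMAL ROLLOUT COMPLEXITY FOR DISTRIBUTION-LEVEL OBJECTIVES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A distribution-level objective can be optimized through a sequence of KL-regularized surrogate problems whose rewards are estimated from rollouts. The guarantee of Anonymous (2027) uses $O(\delta^{-4})$ rollouts to reach surrogate gap $\delta$, and $O(\delta^{-3})$ to reach suboptimality $\delta$ under concavity. We determine both costs, up to logarithmic factors, as functions of $\delta$ and the KL coefficient $\beta$. (i) A scheme that tracks the policy's state across rounds needs $O((\delta+\sqrt{\beta\delta})^{-3})$ and $O((\delta+\sqrt{\beta\delta})^{-2})$ rollouts, respectively. It tolerates inexact solves and assumes no bound on scores or importance weights. (ii) No algorithm using a black-box surrogate solver can improve the first rate by more than logarithmic factors, for any $\beta$ below an inverse polylogarithmic threshold. This holds for the full tabular class, with exact likelihood ratios and polynomially many solves. The second rate is optimal up to a constant.

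## 1 INTRODUCTION

Diversity, calibration, and fairness depend nonlinearly on a policy's expected features. Anonymous (2027) optimize such objectives by generalized conditional gradient. Each round estimates a linearization reward, passes it to an $\varepsilon$-accurate post-training solver, and mixes the returned policy into the current one. Their main result, Proposition 1, gives surrogate gap $O(T^{-1/2})+\varepsilon+2\zeta$ after $T$ rounds, and suboptimality $O(T^{-1})+\varepsilon+2\zeta$ under concavity. The estimation error $\zeta$ is of order $k^{-1/2}$ with $k$ fresh rollouts per round.

Two known ideas suggest that this is too expensive. A strongly convex regularizer reduces the number of conditional-gradient rounds (Ghadimi, 2019), and recursive estimators reduce the number of samples per round (Cutkosky & Orabona, 2019; Zhang et al., 2020). Existing lower bounds do not say how far these savings can go, because they hide an unknown function behind a local oracle. Here the nonlinear function is known, and each solver call optimizes globally over the policy class. This leads to our question:

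> *How many rollouts are needed to optimize a distribution-level objective when its surrogate problems can be solved?*

The table summarizes the answer for unit-scale problems with $\varepsilon\le\delta$ and $\beta\le1$.

| | Surrogate gap | Suboptimality, concave case |
|---|---|---|
| Anonymous (2027) | $O(\delta^{-4})$ | $O(\delta^{-3})$ |
| Upper bound (Proposition 1) | $O(\min\{\delta^{-3},(\beta\delta)^{-3/2}\})$ | $O(\min\{\delta^{-2},(\beta\delta)^{-1}\})$ |
| Lower bound (Proposition 2) | matches up to logarithms | matches up to a constant |

The upper bound adapts established variance-reduction tools. The surrogate gap controls the Hellinger distance between the current and returned policies, and that distance controls the variance of a state update.

The principal contribution is the nonconcave lower bound. To our knowledge, it is the first for this problem, and it identifies the dependence on $\beta$ as well as on $\delta$. Appendix A discusses earlier work and the ideas we borrow.

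## 2 FORMULATION & OBJECTIVE

**The joint objective.** We use the setting of Anonymous (2027). Prompts follow $\rho$, the reference policy $\pi_{\rm ref}$ has full support, and $r_{\mathcal D}$ is a bounded reward. A feature map $\phi$ defines the *state* $C(x,\pi)=\mathbb E_{y\sim\pi(\cdot|x)}\phi(x,y)$. For $\beta>0$, the goal is to maximize $J=V_\beta+\Omega$ over a class $\Pi$, where

$$V_\beta(\pi)=\mathbb E_{x,y\sim\pi}[r_{\mathcal D}]-\beta\,\mathrm{KL}_\rho(\pi\|\pi_{\rm ref}),\qquad \Omega(\pi)=\Omega_2\big(\mathbb E_x\Omega_1(C(x,\pi))\big).$$

Here $\mathrm{KL}_\rho$ is the prompt-averaged relative entropy. Write $\mathcal C_x=\operatorname{conv}\{\phi(x,y):y\in\mathcal Y\}$, $\mathcal C=\overline{\bigcup_x\mathcal C_x}$, and $\mathcal S=\overline{\operatorname{conv}}\,\Omega_1(\mathcal C)$. We keep their regularity conditions.

**Assumption 1.** *(i) The response space $\mathcal Y$ is finite, and $\phi$ is measurable with $\|\phi\|\le B$. (ii) The maps $\Omega_1,\Omega_2$ are $M_1,M_2$-Lipschitz and $L_1,L_2$-smooth on open convex neighborhoods of $\mathcal C,\mathcal S$, respectively. (iii) The class $\Pi$ contains $\pi_{\rm ref}$ and is convex and compact under $\mathbb E_x\|\pi(\cdot|x)-\nu(\cdot|x)\|_1$.*

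Put $L=M_2L_1+M_1^2L_2$ and $K=LB^2>0$. Let $J^\star=\max_\Pi J$, and let $\Delta>0$ be an upper bound on $J^\star-J(\pi_{\rm ref})$.

**Surrogate problems.** A coefficient profile $a=(a_x)$ defines

$$\Phi_a(\pi)=V_\beta(\pi)+\mathbb E_x\langle a_x,C(x,\pi)\rangle .$$

An *$\varepsilon$-accurate solver* measurably returns a policy within $\varepsilon$ of $\max_\Pi\Phi_a$. The *state gradient* and *surrogate gap* at $\pi$ are

$$a(\pi)_x=D\Omega_1(C(x,\pi))^\top\nabla\Omega_2\big(\mathbb E_{x'}\Omega_1(C(x',\pi))\big),\qquad \mathfrak g(\pi)=\max_\Pi\Phi_{a(\pi)}-\Phi_{a(\pi)}(\pi).$$

We use the following facts from Anonymous (2027, Lemma 1 and Appendix D.4). The maxima above are attained. Moreover,

$$J(\nu)-J(\pi)=\Phi_{a(\pi)}(\nu)-\Phi_{a(\pi)}(\pi)+\mathcal R,\qquad |\mathcal R|\le\tfrac L2\,\mathbb E_x\|C(x,\nu)-C(x,\pi)\|^2. \tag{1}$$

If $\Omega$ is concave on $\Pi$, then $\mathcal R\le0$, and so $J^\star-J(\pi)\le\mathfrak g(\pi)$.

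**Counting rollouts.** We count the responses sampled outside the solver. In the *pooled case* $\Omega_1=\mathrm{id}$, the count is a total over all prompts. For general $\Omega_1$, it is a count per prompt. As in the original scheme, a measurable state estimate is then maintained at $\rho$-almost every prompt.

## 3 ITERATIVE OPTIMIZATION VIA STATE TRACKING

### 3.1 The Tracked State

Suppose the solver returns $\nu_t$ and we set $\pi_{t+1}=(1-\alpha)\pi_t+\alpha\nu_t$. For $0<\gamma\le\alpha$,

$$C(x,\pi_{t+1})=(1-\gamma)C(x,\pi_t)+\gamma C(x,\nu_t)+(\alpha-\gamma)\big[C(x,\nu_t)-C(x,\pi_t)\big]. \tag{2}$$

The bracket is the mean of $W_t\phi$ under $(\nu_t+\pi_t)/2$, where

$$W_t(x,y)=2\,\frac{\nu_t(y|x)-\pi_t(y|x)}{\nu_t(y|x)+\pi_t(y|x)}\in[-2,2].$$

This weight is computable from the policy-to-reference ratios used in preference training.

**Algorithm 1: Conditional gradient with a tracked state**

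**Require:** policy $\pi_0$, rounds $T$, steps $\alpha,\gamma$, sample sizes $P,b$.

1. Let $z_{0,x}$ be the mean feature of $P$ rollouts from $\pi_0(\cdot|x)$.
2. For $t=0,\dots,T-1$:
   - Draw $P$ fresh prompts $x_j$. Set $\widehat S_t=\frac1P\sum_j\Omega_1(z_{t,x_j})$ and $\widehat a_{t,x}=D\Omega_1(z_{t,x})^\top\nabla\Omega_2(\widehat S_t)$.
   - Obtain $\nu_t$ from the solver at $\widehat a_t$. Set $\pi_{t+1}=(1-\alpha)\pi_t+\alpha\nu_t$.
   - For $i\le b$, independently draw $y_i\sim\nu_t(\cdot|x)$ and $y_i'\sim\frac12(\nu_t+\pi_t)(\cdot|x)$. Set
$$z_{t+1,x}=\operatorname{Proj}_{\mathcal C_x}\Big[(1-\gamma)z_{t,x}+\frac1b\sum_{i}\big(\gamma\phi(x,y_i)+(\alpha-\gamma)W_t(x,y_i')\phi(x,y_i')\big)\Big].$$

Independence across prompts is unnecessary, so shared random seeds make the estimates measurable.

In the pooled case we keep one vector $z_t$, draw a fresh prompt for each rollout, and set $\widehat a_t=\nabla\Omega_2(z_t)$. The projection may then be onto any closed convex superset of $\mathcal S$ on which $\Omega_2$ is $L$-smooth.

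### 3.2 Error and Convergence Guarantees

For a target accuracy $\delta$, set

$$\vartheta=\min\Big\{1,\frac{\varepsilon+\delta}{\min\{\beta,K\}}\Big\},\quad \eta=\frac{\delta}{\sqrt\vartheta},\quad \alpha=\frac{\delta}{200K\vartheta},\quad\gamma=\alpha\sqrt\vartheta,\quad P=\Big\lceil\frac{10^6K^2}{\eta^2}\Big\rceil,\quad b=\lceil\gamma P\rceil. \tag{3}$$

We always have $\eta\ge\delta$. When $\varepsilon\le\delta$ and $\beta\le K$, we have $\eta\asymp\delta+\sqrt{\beta\delta}$.

**Proposition 1 (Convergence of the tracked scheme).** *Let Assumption 1 hold, with $\varepsilon\ge0$ and $0<\delta\le K$.*

1. *Run Algorithm 1 from $\pi_{\rm ref}$ with the parameters (3) and $T=\lceil400K\Delta/\eta^2\rceil$. It uses $O(K^2\Delta/\eta^3+K^2/\eta^2)$ rollouts and satisfies*
$$\frac1T\sum_{t<T}\mathbb E\,\mathfrak g(\pi_t)\le\varepsilon+\delta.$$
2. *If $\Omega$ is concave on $\Pi$, a restarted version uses $O(K^2/\eta^2)$ rollouts and returns $\widehat\pi$ with*
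$$\mathbb E[J^\star-J(\widehat\pi)]\le\varepsilon+\delta.$$
*The number of solves is $O(K/\delta)$. If $\varepsilon\le\delta$, it is also $O((1+K/\beta)\log(2K/\delta))$.*

*Apart from the last bound on solves, both statements also hold with $\vartheta$ set to $1$. In that case $\eta=\delta$, and neither likelihood ratios nor projections are used.*

Thus the rollout counts $O(\delta^{-3})$ and $O(\delta^{-2})$ require only the access used by the original scheme. Likelihood ratios give the further gain when $\beta>\delta$. Appendix B contains the proof.

## 4 LIMITS OF SURROGATE OPTIMIZATION

### 4.1 Solver–Rollout Interface

Call an instance *normalized* if:

- the prompt and response spaces are finite, and $\Pi$ contains all policies;
- $r_{\mathcal D}=0$, $\Omega_1=\mathrm{id}$, $\|\phi\|\le1$, and $J^\star-J(\pi_{\rm ref})\le1$;
- $\Omega_2$ is 1-smooth everywhere, with $\|\nabla\Omega_2\|\le1$ on the unit ball.

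A *$Q$-bounded algorithm* may be adaptive and randomized. It knows $\beta$ and $\Omega_2$, and makes at most $Q$ solver calls with arbitrary coefficient vectors of norm at most $Q$. A policy is *available* if it is a mixture of $\pi_{\rm ref}$ and the policies returned so far. The output must be an available policy.

The algorithm observes the instance only through rollouts. For each rollout it selects an available policy and either a fresh prompt or a prompt used earlier. It receives the sampled feature $\phi(x,y)$ and the exact ratio $\nu(y|x)/\pi_{\rm ref}(y|x)$ for every returned policy $\nu$.

### 4.2 Lower Bounds

**Proposition 2 (Rollouts required).** *There is an absolute constant $c>0$ with the following property. Let $\beta,\delta\in(0,\frac12)$, $Q\ge2$, and $\mathcal L=\log(Q/(\beta\delta))$. Fix a $Q$-bounded algorithm using at most $N$ rollouts, with output $\widehat\pi$.*

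1. *Suppose $\max\{\beta,\delta\}\le c\mathcal L^{-3}$ and*
$$N\le\frac{c}{\mathcal L^{5}\,(\delta+\sqrt{\beta\delta})^{3}}.$$
*Then, for some normalized instance and some $Q^{-1}$-accurate solver, $\mathfrak g(\widehat\pi)>\delta$ with probability at least $1/2$.*
2. *Suppose $\delta\le c$ and $N\le c(\delta+\sqrt{\beta\delta})^{-2}$. Then, for some normalized instance with $\Omega$ concave on $\Pi$ and an exact solver, $J^\star-J(\widehat\pi)>\delta$ with probability at least $1/3$.*

For small $\delta$, Algorithm 1 with projection onto the unit ball is $\delta^{-3}$-bounded. The two propositions therefore match. In the stated range, and up to logarithms, the optimal surrogate gap after $N$ rollouts is

$$\min\{N^{-1/3},\ \beta^{-1}N^{-2/3}\}.$$

The lower bounds also apply to the per-prompt count under Assumption 1. Regard $(x,y)$ as the response to a single prompt, use the convex class $\{\rho(x)\pi(y|x)\}$, and move the nonlinearity into $\Omega_1$. The features, ratios, and objective values are unchanged.

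**The construction.** Write $\eta_0=\delta+\sqrt{\beta\delta}$. The hard instance has a long corridor in state space, guarded by about $1/\eta_0$ secret codewords. Each codeword unlocks responses that carry a noisy hint about the next one, and reading a hint takes about $1/\eta_0^2$ rollouts.

The main difficulty is to exclude every other approximately stationary policy. When $\beta\gg\eta_0$, the KL term is much stronger than the corridor's slope and can create such policies. We build its cancellation into the known function $\Omega_2$. Appendix C gives the details.

**Scope.** Part 1 leaves a factor $\mathcal L^5$ open and does not cover $\beta>c\mathcal L^{-3}$. Part 2 concerns concavity on $\Pi$, as in the original theorem, and does not exclude faster rates under stronger concavity conditions. We do not claim that the number of solves is optimal.

## REFERENCES

D. Aldous. Minimization algorithms and random walk on the $d$-cube. *Annals of Probability*, 1983.

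Anonymous. Preference optimization for distribution-level objectives. Submission to ICLR, 2027.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

A. Barakat, I. Fatkhullin, and N. He. Reinforcement learning with general utilities: Simpler variance reduction and large state-action space. *ICML*, 2023.

G. Buzaglo and G. Kornowski. Optimal algorithms for nonsmooth nonconvex stochastic optimization with constraints. arXiv:2610.13787, 2026.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

L. Chen and Z. Xu. Acceleration of generalized conditional gradient methods. arXiv:2610.25473, 2026.

A. Cutkosky and F. Orabona. Momentum-based variance reduction in non-convex SGD. *NeurIPS*, 2019.

S. Ghadimi. Conditional gradient type methods for composite nonlinear and stochastic optimization. *Mathematical Programming*, 2019.

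H. Hassani, A. Karbasi, A. Mokhtari, and Z. Shen. Stochastic conditional gradient++. arXiv:1902.06992, 2019.

T. Hesterberg. Weighted average importance sampling and defensive mixture distributions. *Technometrics*, 1995.

W. Jiang, S. Yang, W. Yang, Y. Wang, Y. Wan, Z. Li, and L. Zhang. Projection-free multi-level algorithms for stochastic constrained compositional optimization. arXiv:2609.15679, 2026.

A. Nitanda, K. Oko, D. Wu, N. Takenouchi, and T. Suzuki. Primal and dual analysis of entropic fictitious play for finite-sum problems. *ICML*, 2023.

G. Paczolay, M. Papini, A. M. Metelli, I. Harmati, and M. Restelli. Sample complexity of variance-reduced policy gradient: Weaker assumptions and lower bounds. *Machine Learning*, 2024. See also arXiv:2610.03165.

S. Vavasis. Black-box complexity of local minimization. *SIAM Journal on Optimization*, 1993.

M. Wang, E. X. Fang, and H. Liu. Stochastic compositional gradient descent. *Mathematical Programming*, 2017.

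J. Zhang, C. Ni, Z. Yu, C. Szepesvári, and M. Wang. On the convergence and sample efficiency of variance-reduced policy gradient method. *NeurIPS*, 2021.

M. Zhang, Z. Shen, A. Mokhtari, H. Hassani, and A. Karbasi. One sample stochastic Frank-Wolfe. *AISTATS*, 2020.

# Appendix

## A RELATED WORK

### A.1 Conditional-Gradient Methods

Faster convergence under a strongly convex regularizer is known (Ghadimi, 2019), including for entropy (Nitanda et al., 2023). Chen & Xu (2026) study acceleration with exact gradients. The logarithmic number of solves in Proposition 1 reflects this known effect of regularization.

Hassani et al. (2019) and Zhang et al. (2020) obtain sample complexities $O(\delta^{-3})$ and $O(\delta^{-2})$ with decision-dependent sampling. They assume moment bounds on derivatives of the log-density, which Assumption 1 does not provide. Jiang et al. (2026) give variance-reduced methods for nested objectives. Our upper-bound exponents for $\beta\le\delta$ are therefore familiar. Proposition 1 obtains them under Assumption 1 alone and improves on them when $\beta>\delta$.

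### A.2 Variance Reduction for Policies

Tracking an inner expectation is standard in compositional optimization (Wang et al., 2017). Our recursion has the form of STORM (Cutkosky & Orabona, 2019). Sampling from a midpoint is defensive importance sampling (Hesterberg, 1995), which Paczolay et al. (2024) used to remove assumptions on importance weights. Zhang et al. (2021) and Barakat et al. (2023) apply variance reduction to nonlinear utilities of smoothly parametrized policies. We control the variance through the surrogate gap and need no parametrization.

### A.3 Lower Bounds

Carmon et al. (2020) and Arjevani et al. (2023) construct chains whose links must be discovered in order. Paczolay et al. (2024) transfer these bounds to reward-and-score feedback. Buzaglo & Kornowski (2026) prove an $\Omega(\delta^{-4})$ bound for the Frank–Wolfe gap, for zero-respecting methods with generic stochastic gradients. Proposition 1 shows that the present problem is strictly easier than that one.

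We borrow sequential discovery from this literature. The idea of hiding a long path in a landscape that slopes back to its start comes from local search (Aldous, 1983; Vavasis, 1993).

## B PROOFS FOR SECTION 3

### B.1 Surrogate Gaps and Hellinger Distance (Lemma 1)

Let $\mathsf D(\pi,\nu)=\mathbb E_x\sum_y(\sqrt{\pi(y|x)}-\sqrt{\nu(y|x)})^2\le2$. Norms of profiles are taken in $L^2(\rho)$.

**Lemma 1.** *For $\pi,\nu\in\Pi$ with finite KL and any bounded profile $a$,*

$$\|C(\cdot,\pi)-C(\cdot,\nu)\|^2\le4B^2\mathsf D(\pi,\nu),\qquad \beta\mathsf D(\pi,\nu)\le2\big[2\max_\Pi\Phi_a-\Phi_a(\pi)-\Phi_a(\nu)\big].$$

*The weight $2(\nu-\pi)/(\nu+\pi)$ has second moment at most $4\mathsf D(\pi,\nu)$ under $\rho$ and $\bar\pi=(\pi+\nu)/2$.*

*Proof.* We have $(\nu-\pi)^2\le2(\nu+\pi)(\sqrt\nu-\sqrt\pi)^2$. This gives the last claim, and with Cauchy–Schwarz it gives the first. For the second,

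$$\Phi_a(\bar\pi)-\tfrac12[\Phi_a(\pi)+\Phi_a(\nu)]=\tfrac\beta2[\mathrm{KL}_\rho(\pi\|\bar\pi)+\mathrm{KL}_\rho(\nu\|\bar\pi)]\ge\tfrac\beta4\mathsf D(\pi,\nu),$$

by $\mathrm{KL}_\rho\ge\mathsf D$ and the triangle inequality for $\sqrt{\mathsf D}$. Now use $\bar\pi\in\Pi$. □

### B.2 Accumulated Error in One Run (Lemma 2)

Write $[X]=\frac1T\sum_{t<T}\mathbb EX_t$, $\mathfrak g_t=\mathfrak g(\pi_t)$, and $\bar\delta=\varepsilon+\delta$.

**Lemma 2.** *Use (3) with $0<\delta\le10K$, optionally setting $\vartheta=1$. Let $\pi_0$ be a possibly random policy with bounded KL and $\mathbb E[J^\star-J(\pi_0)]\le\alpha T\bar\delta$. Then there are random variables $E_t\ge0$ such that*

$$J(\pi_{t+1})-J(\pi_t)\ge\alpha(\mathfrak g_t-\varepsilon-E_t),\qquad[E]\le\delta/5. \tag{4}$$

*Proof.* The parameters satisfy $\gamma\le\alpha\le1/20$. The coefficients are bounded, so comparison with $\pi_{\rm ref}$ bounds the KL of every returned policy. All expectations below are therefore finite.

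**Progress.** Put $a_t=a(\pi_t)$ and let $\pi_t^+$ maximize $\Phi_{a_t}$. Define

$$\ell_t=\Phi_{a_t}(\pi_t^+)-\Phi_{a_t}(\nu_t),\quad\zeta_t=2B\|\widehat a_t-a_t\|,\quad \mathsf D_t=\mathsf D(\pi_t,\nu_t),\quad \mathsf D_t^+=\mathsf D(\pi_t^+,\nu_t).$$

Solver accuracy and Lemma 1 give $\ell_t\le\varepsilon+\zeta_t\sqrt{\mathsf D_t^+}$. By (1) and concavity of $\Phi_{a_t}$,

$$J(\pi_{t+1})-J(\pi_t)\ge\alpha(\mathfrak g_t-\ell_t)-2K\alpha^2\mathsf D_t. \tag{5}$$

The first part of (4) follows with $E_t=\zeta_t\sqrt{\mathsf D_t^+}+2K\alpha\mathsf D_t$.

**Policy movement.** Set $X=1+([\mathfrak g]+[\ell])/\bar\delta$. Lemma 1 bounds both $\mathsf D_t$ and $\mathsf D_t^+$ by $2\min\{1,(\mathfrak g_t+\ell_t)/\beta\}$. Since $\min\{1,u/\beta\}\le\vartheta(1+u/\bar\delta)$ for $u\ge0$,

$$[\mathsf D],\ [\mathsf D^+]\le2\vartheta X.$$

**State error.** Let $e_t=\mathbb E\|z_t-C(\cdot,\pi_t)\|^2$, so that $e_0\le B^2/P$. By (2), the new error before projection is $1-\gamma$ times the old error plus conditionally centered noise. Projection cannot increase it. Lemma 1 gives

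$$e_{t+1}\le(1-\gamma)e_t+\frac{B^2}{b}\big(\gamma^2+4\alpha^2\,\mathbb E\mathsf D_t\big).$$

Unroll this recursion and use $\alpha^2=\gamma^2/\vartheta$ and $b\ge\gamma P$. The result is $[e]\le B^2(2+8X)/P$.

**Reward error.** The Lipschitz bounds in Assumption 1 yield

$$\|\widehat a_t-a_t\|\le L\|z_t-C(\cdot,\pi_t)\|+M_1L_2\|\widehat S_t-\mathbb E_x\Omega_1(z_{t,x})\|.$$

Given $z_t$, the variance of $\Omega_1(z_{t,x})$ over prompts is at most $\frac{M_1^2}2\mathbb E_{x,x'}\|z_{t,x}-z_{t,x'}\|^2\le M_1^2B^2$. Hence

$$[\zeta^2]\le8L^2B^2\big([e]+B^2/P\big)\le88K^2X/P.$$

In the pooled case, the same recursion applies to $z_t-\mathbb E_xC(x,\pi_t)$, and the term involving $\widehat S_t$ is absent.

**Closing the bounds.** Cauchy–Schwarz and (3) give

$$[\zeta\sqrt{\mathsf D^+}]\le X\sqrt{176K^2\vartheta/P}\le\frac{\delta X}{50},\qquad 2K\alpha[\mathsf D]\le\frac{\delta X}{50}.$$

Thus $[\ell]\le\varepsilon+\delta X/50$ and $[E]\le\delta X/25$. Summing the progress inequality gives $[\mathfrak g]\le\varepsilon+\bar\delta+\delta X/25$. It follows that $X\le4+3X/50$. Therefore $X\le5$ and $[E]\le\delta/5$. □

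### B.3 Convergence of the Tracked Scheme (Proposition 1)

*Proof.* **Part 1.** The choice of $T$ gives $\Delta/(\alpha T)\le\delta/2$. Summing (4) yields $[\mathfrak g]\le\varepsilon+\delta/2+\delta/5$. Since $\eta\le K$ and $\gamma=\eta/(200K)$, we have $b=O(K/\eta)$. The rollout count $P+2bT$ is as claimed.

**Part 2.** First take one step from $\pi_{\rm ref}$ with $\alpha=P=1$. In this step $\|\widehat a-a\|\le2LB$, so $\ell\le\varepsilon+4\sqrt2K$. By (5) and $\mathfrak g\ge J^\star-J$, the resulting suboptimality is at most $\varepsilon+10K$.

Put $\delta_j=2^j\delta$, and let $j_0$ be the largest index with $\delta_{j_0}\le10K$. For $j=j_0,\dots,0$, run Algorithm 1 from the last policy, with target $\delta_j$ and $T_j=\lceil2/\alpha_j\rceil$.

Suppose a run starts with expected suboptimality at most $\varepsilon+2\delta_j$, as the first one does. Then Lemma 2 applies. For $d_t=J^\star-J(\pi_t)-\varepsilon$, it gives $d_{t+1}\le(1-\alpha_j)d_t+\alpha_jE_t$. Since $2\le\alpha_jT_j\le3$,

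$$\mathbb Ed_{T_j}\le2e^{-2}\delta_j+3\delta_j/5\le\delta_j.$$

Induction proves the accuracy claim.

Run $j$ uses at most $7P_j+2T_j=O(K^2/\eta_j^2)$ rollouts. These costs sum to $O(K^2/\eta^2)$ because $\eta_{j+1}\ge\sqrt2\eta_j$. Finally, $T_j=O(K\vartheta_j/\delta_j)$. The two bounds on solves follow from $\vartheta_j\le1$ and, when $\varepsilon\le\delta$, from $\vartheta_j\le2\delta_j/\min\{\beta,K\}$.

If $\vartheta=1$, then $\gamma=\alpha$. The weighted term vanishes and each update is a convex combination of features, so no projection is needed. □

## C PROOFS FOR SECTION 4

Implicit constants in this appendix are absolute. We use the smooth step function $s$, equal to $0$ on $(-\infty,0]$, to $1$ on $[1,\infty)$, and to $e^{-1/x}/(e^{-1/x}+e^{-1/(1-x)})$ in between. It satisfies $s(x)+s(1-x)=1$ and

$$s'=O\big(s\log^2(e/s)\big). \tag{6}$$

Indeed, for $0<x\le\frac12$ we have $s'\le2s/x^2$ and $1/x\le2+\log(1/s)$. For $x\ge\frac12$, we have $s\ge\frac12$ and $s'$ is bounded.

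### C.1 A Long Corridor (Lemma 3)

**Lemma 3.** *There are absolute constants $r,c_*>0$ such that, for every integer $M\ge10$, there is a smooth curve $\Gamma:(-\infty,M+3]\to\mathbb R^{d_0}$, with $d_0=O(\log M)$, satisfying the following at all points $q$ within distance $3r$ of $\Gamma((-\infty,M+2])$.*

1. *The nearest point $\Gamma(t(q))$ is unique. With $n(q)=q-\Gamma(t(q))$, the functions $t$ and $\|n\|^2$ have first and second derivatives of norm $O(1)$.*
2. *There is a function $H\ge0$, vanishing when $\|n\|\ge r$ or $t\le-1$, whose value, gradient, and local smoothness constant are $O(1)$. If $\|q\|<r/2$, then $H(q)\ge1/4$ and $|t(q)|<1/3$.*
3. *Wherever $H(q)>0$, we have $\|\nabla H(q)-q\|\ge c_*/M$.*

*Proof.* **The curve.** Let $\ell$ be uniform on $[1,2]$. Then $\mathbb E\cos(\ell t)\le0.91$ for $t\ge\frac12$. For $t\le\pi/2$ this follows from $\cos(\ell t)\le\cos\frac12$. For larger $t$ it follows from $|\mathbb E\cos(\ell t)|\le|\sin(t/2)|/(t/2)$.

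Apply Hoeffding's inequality on a grid of mesh $0.01$. It gives $p=O(\log M)$ frequencies $\ell_i\in[1,2]$ such that $\frac1p\sum_i\cos(\ell_it)\le0.95$ throughout $[\frac12,M+3]$. Define

$$\mathsf e(t)=p^{-1/2}(\cos\ell_it,\ \sin\ell_it)_{i\le p},\qquad \Gamma(t)=\big(s(t-1)\mathsf e(t),\ \tau(t)\big),$$

where $\tau(0)=0$ and $\tau'(t)=1-(1-1/M)s(t-2)$. Thus $\Gamma(t)=(0,t)$ for $t\le1$, and $\tau\le4$. The first three derivatives of $\Gamma$ are $O(1)$.

For an absolute $c'>0$,

$$\|\Gamma(t)-\Gamma(t')\|\ge c'\min\{1,|t-t'|\}. \tag{7}$$

If $\min\{t,t'\}<2$, this holds because $\tau$ increases and $\tau'\ge\frac12$ on $(-\infty,\frac52]$. Otherwise use $\|\mathsf e(t)-\mathsf e(t')\|^2=2-\frac2p\sum_i\cos\ell_i(t-t')$, together with $1-\cos x\ge x^2/3$ for $|x|\le1$.

**Coordinates.** Take $r\le1/8$ sufficiently small. Suppose $\|q-\Gamma(t_0)\|<3r$. By (7), every nearest point has parameter within $O(r)$ of $t_0$. On this interval, the second derivative of $\frac12\|q-\Gamma(t)\|^2$ is $\|\Gamma'\|^2-O(r)\ge c'^2/2$. This proves uniqueness. The implicit function theorem gives

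$$n\perp\Gamma',\qquad\nabla t=\frac{\Gamma'}{\|\Gamma'\|^2-\langle n,\Gamma''\rangle},\qquad\nabla\|n\|^2=2n.$$

Part 1 follows. We may also assume $\langle\nabla t,\Gamma'\rangle\in[0.9,1.1]$.

**The height.** Set

$$H=b(t)\upsilon,\qquad b(t)=s(t-1)^2+(\tau(t)+1)_+^2,\qquad\upsilon=(1-\|n\|^2/r^2)_+^2.$$

Part 2 follows directly. For part 3, suppose $H>0$, so that $t>-1$ and $\|q\|\le5$. Note that $\upsilon<0.8$ implies $\|n\|>0.3r$.

First let $t\le1$, where the curve is straight.

- If $\upsilon<0.8$, the component of $\nabla H-q$ along $n$ is at most $-\|n\|\le-0.3r$.
- If $\upsilon\ge0.8$, its component along $\Gamma'$ is $2(t+1)\upsilon-t\ge1$.

Now let $t\ge1$, and put $o=\langle\Gamma,\Gamma'\rangle=s(t-1)s'(t-1)+\tau\tau'$. Since $\tau\ge1$, we have $o\ge1/M$ and $2o\le b'\le4o$. Also,

$$\langle\nabla H-q,\Gamma'\rangle=b'\upsilon\langle\nabla t,\Gamma'\rangle-o.$$

- If $\upsilon\ge0.8$, this is at least $0.4o$.
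- If $\upsilon\le0.1$, it is at most $-0.5o$.
- Otherwise, the component of $\nabla H$ along $n$ has magnitude $4b\sqrt\upsilon\,\|n\|/r^2\ge1/r\ge\|q\|+3$.

Since $\|\Gamma'\|=O(1)$, these cases prove part 3. □

### C.2 The Hard Instance

We first construct an unnormalized instance, which Appendix C.4 rescales. Let $\beta,\delta\in(0,\frac12)$ and $\Lambda$ satisfy

$$\Lambda\ge\log(2/\delta),\qquad(\beta+\delta)\Lambda^2\le c_0. \tag{8}$$

Put

$$\eta_0=\delta+\sqrt{\beta\delta},\qquad\kappa=\beta\Lambda,\qquad\mu=C_1\eta_0,\qquad m=\lceil8\Lambda\rceil.$$

Let $M$ be the largest even integer at most $c_1/(\Lambda^2\eta_0)$. We choose $C_1$ large, then $c_1$ small, and finally $c_0$ small. In particular, $\mu\le1/10$ and $10\le M\le1/\delta$.

**Prompts.** Fix a code $U\subset\{\pm m^{-1/2}\}^m$ with pairwise distances at least $1$ and $|U|\ge e^{m/8}$. Greedy selection gives such a code, since a Hamming ball of radius $m/4$ contains at most an $e^{-m/8}$ fraction of the cube.

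The *secrets* are $u_{-1},\dots,u_{M+1}\in U$. A prompt is a tuple $x=(\xi_{-1},\dots,\xi_{M+1})$ of vectors in $\{\pm m^{-1/2}\}^m$. Under $\rho$, all their coordinates are independent and $\mathbb E\xi_j=\mu u_j$.

**Responses.** A response consists of a sign vector $\omega\in\{\pm1\}^{d_0+4m}$ and two slots. One slot is empty or holds an even *node* in $\{1,\dots,M\}$. The other is empty or holds an odd node. An additional node $0$ is present in every response.

Under $\pi_{\rm ref}$, the signs and the two slots are independent, and $\omega$ is uniform. Within a slot, each node has weight $e^{-\Lambda}$ and the empty choice has weight $1$.

**Features.** The first part of the feature is $R\omega$, where $R\ge1$ is an absolute constant fixed in Lemma 4. The second part consists of blocks $\mathbb R^{1+3m}$, indexed by $0$ and by pairs $(v,u)\in\{1,\dots,M\}\times U$.

A present node $v$ writes $(1,\xi_{v-1},\xi_v,\xi_{v+1})$ in block $(v,u_v)$, or in block $0$ if $v=0$. All other blocks are zero. The second part therefore has norm at most $\sqrt{12}$, and we may take $1\le B^2=O(\Lambda)$.

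Write the pooled state as $(\theta,z)$, where $\theta=\mathbb E[R\omega]=(q,w^0,w^1,w^2,w^3)$. Here $q\in\mathbb R^{d_0}$, and each *register* $w^i$ lies in $\mathbb R^m$. We abbreviate $w_j=w^{j\bmod4}$.

**Cutoffs.** In any dimension, set

$$\chi(w)=1-s(10\|w\|-1),\qquad\varpi(w)=(1-s(\|w\|-4))\,w.$$

Using the coordinates of Lemma 3, define $\lambda_0=1-s(3t-1)$ and, for $1\le v\le M$,

$$\lambda_v=s(3(t-v)+2)-s(3(t-v)-1),\qquad \sigma_v=\big(1-s(6|t-v|-4)\big)\big(1-s(\|n\|^2/r^2-1)\big).$$

The $\lambda_v$ sum to $1$ for $t\le M+\frac13$. The function $\sigma_v$ equals $1$ wherever $H\lambda_v>0$, and vanishes for $|t-v|\ge\frac56$. Put

$$k_0=H\lambda_0,\qquad k_{v,u}=H\lambda_v\,\chi(w_v-u),\qquad\sigma_{v,u}=\sigma_v\,\chi\big((w_v-u)/2\big).$$

Extend these functions and $\sigma_v$ by zero away from the corridor. They are nonnegative and globally $O(1)$-smooth. The *hint term* is

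$$h_v(\theta,x)=h_*\sum_{j=v-1}^{v+1}\Big(\langle\xi_j,\varpi(w_j)\rangle-\frac\mu2\|\varpi(w_j)\|^2\Big),$$

where $h_*>0$ is a small absolute constant. In particular, $|h_v|\le\frac12$.

**The objective.** Let $A(\theta)$ have, in block $(v,u)$, the coefficient vector of the affine function

$$(\xi_{v-1},\xi_v,\xi_{v+1})\mapsto k_{v,u}(1+h_v)+2\kappa\sigma_{v,u}.$$

In block $0$, use the coefficients of $k_0(1+h_0)$. Set

$$\psi(a)=\beta\log(Z+e^{a/\beta-\Lambda}),\qquad Z=1+(M/2-1)e^{-\Lambda}\in[1,2].$$

Let $\iota(x)$ be the KL divergence of a sign with mean $x$ from a uniform sign, so that $\iota''(x)=1/(1-x^2)$. Then $I(\theta)=\sum_i\iota(\theta_i/R)$ is the least KL divergence from uniform among laws with $\mathbb E[R\omega]=\theta$.

Define $\widetilde I$ in the same way from $\widetilde\iota$, where $\widetilde\iota(0)=\widetilde\iota\,'(0)=0$ and $\widetilde\iota\,''(x)=1/(1-\min\{x^2,\frac14\})$. Thus $\widetilde I\le I$, with equality on $[-R/2,R/2]^{d_0+4m}$. Finally, put

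$$G(\theta)=-\tfrac12\|q\|^2-\tfrac12\sum_{i=0}^3(\|w^i\|-2)_+^2,$$

$$\Omega_2(\theta,z)=G(\theta)+\langle A(\theta),\varpi(z)\rangle-\sum_{v=1}^M\big[\psi(2\kappa\sigma_v)-\psi(0)\big]+\beta\widetilde I(\theta). \tag{9}$$

The last two terms cancel the effects of regularization on the slots and on the signs. **The function $\Omega_2$ does not depend on the secrets.**

At each point, only $O(1)$ blocks of $A$ and terms of the sum are nonzero. Also, $0\le\psi'\le1$ and $\kappa^2\psi''\le\beta\Lambda^2\le1$. Hence $\Omega_2$ is $O(1)$-smooth and $\|\nabla\Omega_2(0)\|=O(1)$.

Since $G\le0$ and $\widetilde I\le I\le\mathrm{KL}_\rho(\pi\|\pi_{\rm ref})$, we have $J^\star\le O(1)$. The reference policy has $\theta=0$, so $J^\star-J(\pi_{\rm ref})=O(1)$.

### C.3 Stationary Policies Reveal the Last Secret (Lemma 4)

**Lemma 4.** *Every policy with $\mathfrak g(\pi)\le\delta$ satisfies $\|w_M-u_M\|<1/5$.*

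*Proof.* Fix such a policy, with state $(\theta,z)$. Let $p_v(x)$ be its probability of including node $v$, and write $k_v=k_{v,u_v}$ for $v\ge1$.

Since $\|z\|<4$, we have $\nabla_z\Omega_2=A(\theta)$. The linearization reward of node $v$ is therefore

$$f_v(\theta,x)=k_v(1+h_v)+2\kappa\sigma_{v,u_v},$$

with the last term omitted for $v=0$. Moreover, $\nabla_\theta\Omega_2=g+\beta\nabla\widetilde I$, where

$$g=\nabla G+\sum_{v=0}^M\mathbb E_x[p_v\nabla_\theta f_v]-2\kappa\sum_{v=1}^M\psi'(2\kappa\sigma_v)\nabla\sigma_v. \tag{10}$$

Let $\pi^+\propto\pi_{\rm ref}\exp(\langle\nabla\Omega_2,\phi\rangle/\beta)$ be the surrogate maximizer. The Gibbs variational identity gives

$$\beta\,\mathrm{KL}_\rho(\pi\|\pi^+)=\mathfrak g(\pi)\le\delta. \tag{11}$$

At each prompt, the signs and the two slots are independent under $\pi^+$. The law of the signs does not depend on the prompt.

**Step 1: $g$ is small.** Apply data processing to the signs in (11), followed by the variational identity. For every $\theta'$ with $\|\theta'\|_\infty\le R$,

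$$\delta\ge\langle g+\beta\nabla\widetilde I(\theta),\theta'-\theta\rangle-\beta I(\theta')+\beta I(\theta).$$

We have $g=-\theta+O(1)$, with a constant independent of $R$. Taking $\theta'=0$ gives $\delta\ge(1-\frac43\beta)\|\theta\|^2-O(\|\theta\|)$. Hence $\|\theta\|\le R_0$ for an absolute $R_0$. Fix $R=2(R_0+1)$.

On the unit ball around $\theta$, we now have $I=\widetilde I$ and $\|\nabla^2I\|\le2$. Moving a distance $l\le1$ along $g$ gives $\delta\ge l\|g\|-\beta l^2$. With $l=\min\{1,\sqrt{\delta/\beta}\}$,

$$\|g\|\le2\eta_0. \tag{12}$$

**Step 2: the slots follow their Gibbs laws.** Suppose $q$ is in the corridor, $v\ge1$, and $|t-v|<1$. Every other node in the slot of $v$ has reward zero. Thus $\pi^+$ includes $v$ with probability $\psi'(f_v)$, and Pinsker's inequality gives

$$|\mathbb E_xp_v-\mathbb E_x\psi'(f_v)|\le\sqrt{\delta/\beta}. \tag{13}$$

If $k_v>0$, then $f_v\ge2\kappa+k_v/2$. So $\pi^+$ omits $v$ with probability at most $2e^{-\Lambda-k_v/(2\beta)}$.

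For laws $\mathbb P,\mathbb P'$, an event $\mathcal E$, and $l\ge0$, the variational formula gives $l\,\mathbb P(\mathcal E)\le\mathrm{KL}(\mathbb P\|\mathbb P')+e^l\mathbb P'(\mathcal E)$. Taking $l=k_v/(2\beta)$ and using (11), we obtain

$$k_v\,\mathbb E_x(1-p_v)\le2\delta+4\beta e^{-\Lambda}\le4\delta. \tag{14}$$

This also holds trivially when $k_v=0$ or $v=0$.

**Step 3: some node has substantial height.** Put $k=\sum_vk_v$. At most two terms are nonzero. Nonnegativity and global smoothness imply $\|\nabla k_v\|=O(\sqrt{k_v})$. Thus (10) gives $g=\nabla G+O(\sqrt k+\kappa)$.

If $k<1/4$, then $\|q\|\ge r/2$ by Lemma 3(2). Since $\kappa$ and $\eta_0$ are small, (12) forces $k\ge c_2$ for an absolute $c_2>0$ that does not depend on $C_1$ or $c_1$. In particular, $H(q)\ge c_2$.

If $t\ge M$, then $k=k_M>0$, which proves the lemma. Suppose instead that $t<M$, and put $v=\max\{0,\lfloor t\rfloor\}$. Only the indices $v$ and $v+1$ contribute to (10). We derive a contradiction.

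**Step 4: both registers are correct.** Fix $j\in\{v,v+1\}$ and write $w=w_j$. The indices $v-1,\dots,v+2$ are distinct modulo $4$. So $w$ enters (10) only through $G$, the cutoffs of node $j$, and the $j$th hint. Both contributing nodes carry that hint.

Suppose $\|w\|\ge3$. The gradient of $G$ in this register has norm at least $1$. The cutoffs contribute nothing, and the hints contribute $O(h_*)\le\frac12$. This contradicts (12).

Suppose next that $\|w\|<3$ and $\|w-u_j\|\ge1/10$. Let $\mathsf u=(u_j-w)/\|u_j-w\|$. Both $G$ and the cutoffs have nonnegative derivatives along $\mathsf u$, and the cutoffs enter with nonnegative coefficients. Since $|\langle\xi_j-\mu w,\mathsf u\rangle|\le2$, inequality (14) gives

$$\langle g_w,\mathsf u\rangle\ge h_*\sum_{i=v}^{v+1}k_i\,\mathbb E_x\big[p_i\langle\xi_j-\mu w,\mathsf u\rangle\big]\ge h_*\Big(\frac{c_2\mu}{10}-16\delta\Big).$$

For large $C_1$ this exceeds $2\eta_0$, again contradicting (12). Hence $\|w_j-u_j\|<1/10$ for both values of $j$, and their register cutoffs equal $1$.

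**Step 5: the corridor has a nonzero slope.** We now have $k_i=H\lambda_i$ for $i\in\{v,v+1\}$. The $q$-component of (10) becomes

$$g_q=-q+\sum_i\mathbb E_x[p_i(1+h_i)]\,\nabla(H\lambda_i)+2\kappa\sum_{i\ge1}\big(\mathbb E_xp_i-\psi'(2\kappa\sigma_i)\big)\nabla\sigma_i,$$

with both sums restricted to these two indices.

Where $\nabla\sigma_i\ne0$, we have $k_i=0$ and $f_i=2\kappa\sigma_i$. By (13), the last term is $O(\kappa\sqrt{\delta/\beta})=O(\Lambda\eta_0)$.

In the first sum, terms with $\lambda_i=0$ vanish. For the others, $\mathbb E_xh_i=O(\mu)$. Together with (14) and $H\ge c_2$, this gives

$$\mathbb E_x[p_i(1+h_i)]=1+O(\mu)+O(\min\{1,\delta/\lambda_i\}).$$

By (6), $\|\nabla(H\lambda_i)\|=O(\lambda_i\log^2(e/\lambda_i))$. Considering $\lambda_i\le\delta$ and $\lambda_i>\delta$ separately shows that

$$\min\{1,\delta/\lambda_i\}\,\|\nabla(H\lambda_i)\|=O(\delta\log^2(e/\delta))=O(\Lambda^2\delta).$$

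Since $\lambda_v+\lambda_{v+1}=1$ near $t$,

$$g_q=\nabla H-q+O(C_1\Lambda^2\eta_0).$$

Lemma 3(3) bounds the norm of $\nabla H-q$ below by $c_*/M\ge c_*\Lambda^2\eta_0/c_1$. For small $c_1$, this contradicts (12). □

### C.4 Rollouts Required without Concavity (Proposition 2, Part 1)

*Proof.* **Normalization.** Denote the parameters of the proposition by $\widetilde\beta,\widetilde\delta$. Build the instance of Appendix C.2 with

$$\Lambda=C_3\mathcal L,\qquad S=C_2\Lambda,\qquad\beta=S\widetilde\beta,\qquad\delta=S\widetilde\delta,$$

where $C_2,C_3$ are large absolute constants. Condition (8) holds when the constant $c$ in the proposition is small.

Replace $\phi$ by $\phi/B$, and $\Omega_2(\cdot)$ by $\Omega_2(B\,\cdot)/S$. With KL coefficient $\widetilde\beta$, this divides $J$ and $\mathfrak g$ by $S$. Because $B^2=O(\Lambda)$, the resulting instance is normalized for large $C_2$.

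We continue in unnormalized units, where solver coefficients have norm at most $SQ$. Draw the secrets independently and uniformly from $U$.

**The solver.** Say that a call with coefficient $a$ *names* $(v,u)$ if that block of $a$ has norm greater than $\kappa/4$. Each call names at most $(4SQ/\kappa)^2$ pairs. All calls together name at most $\ell=16Q^3/\widetilde\beta^2$ pairs.

The solver forms the Gibbs policy for $a$. It then conditions on the absence of every node $v\ge1$ for which this call does not name $(v,u_v)$.

A removed node has reward at most $\kappa/2$, and hence weight at most $e^{-\Lambda/2}$ relative to the empty choice. The loss in surrogate value is at most $\beta Me^{-\Lambda/2}$. After normalization this is below $1/Q$ for large $C_3$. Conditioning does not change the law of the signs.

**An ideal interaction.** Put $n_0=\lfloor1/(16\mu^2)\rfloor$. For an absolute $c'>0$,

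$$(M-1)n_0\ge\frac{c'}{\mathcal L^5\big(\widetilde\delta+(\widetilde\beta\widetilde\delta)^{1/2}\big)^3}.$$

By adding unused rollouts, we may therefore assume $N=(M-1)n_0$.

Divide the rollouts into stages $1,\dots,M-1$ of length $n_0$. Assign each solver call to the stage of the next rollout. Calls after the last rollout belong to stage $M$.

The *ideal interaction* differs from the real one in two ways:

- A call in stage $v$ removes all nodes $j\ge v$, whether named or not.
- A draw from the $\pi_{\rm ref}$ component of a mixture always has empty slots.

**Secrets are unlikely to be named early.** Consider the ideal interaction and fix $1\le j\le M$. Let $U_j$ contain the codewords $u$ such that $(j,u)$ is named by the end of stage $j$. Then $|U_j|\le\ell$.

Features and ratios observed in stage $v$ involve only nodes below $v$. They depend only on $u_i$ for $i<v$ and on $\xi_i$ for $i\le v$, at the prompt of that rollout.

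Consequently, $U_j$ is a function of at most $n_0$ independent samples of $\xi_j$ and of randomness independent of these samples and of $u_j$. Reusing prompts does not change this. The first inspection of $\xi_j$ at a prompt gives a fresh sample, and later inspections repeat it.

Let $\mathbb P_u$ be the law of these $n_0$ samples when $u_j=u$. Let $\mathbb P_0$ be their law with unbiased signs. Then

$$\mathbb E_0\Big(\frac{d\mathbb P_u}{d\mathbb P_0}\Big)^2=(1+\mu^2)^{mn_0}\le e^{m/16}.$$

Under $\mathbb P_0$, the list is independent of $u_j$. Cauchy–Schwarz gives

$$\mathbb P(u_j\in U_j)\le\sqrt{\ell/|U|}\;e^{m/32}\le\sqrt\ell\,e^{-\Lambda/4}.$$

**The output.** Couple the real and ideal interactions. They agree unless some $u_j$ belongs to $U_j$, or a draw from $\pi_{\rm ref}$ fills a slot. The latter event has probability at most $NMe^{-\Lambda}$.

The mean sign vector of a returned policy is a known function of its coefficient. The output's register $w_M$ is therefore determined by the transcript. In the ideal interaction, the transcript is independent of $u_M$. At most one codeword lies within $1/5$ of $w_M$, so Lemma 4 yields

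$$\mathbb P(\mathfrak g(\widehat\pi)\le\delta)\le M\sqrt\ell\,e^{-\Lambda/4}+NMe^{-\Lambda}+|U|^{-1}.$$

Here $M\le\widetilde\delta^{-1}$ and $N\le\widetilde\delta^{-3}$. The right side is at most $1/2$ for large $C_3$. Since this bound is an average over the secrets, it holds for some fixed choice of them. □

### C.5 Rollouts Required under Concavity (Proposition 2, Part 2)

*Proof.* We use the standard two-point testing argument. Let prompts and responses be signs, with $\pi_{\rm ref}$ uniform and $\mathbb E_\rho x=\mu\in\{\pm6\eta_0\}$, where $\eta_0=\delta+\sqrt{\beta\delta}$. For small $c$, we have $|\mu|\le\frac12$.

Take $\phi(x,y)=(x,y)/\sqrt2$ and $\Omega_2(z)=z_1z_2$. This instance is normalized. The objective $\Omega(\pi)=\mu\,\mathbb E_\pi[y]/2$ is affine on $\Pi$, and hence concave.

Put $l=\min\{1,\sqrt{\delta/\beta}\}$. The prompt-independent policy with mean $l\operatorname{sign}\mu$ has KL at most $l^2$. Therefore

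$$J^\star\ge3\eta_0l-\beta l^2\ge2\delta.$$

Any policy with $\mu\,\mathbb E_\pi[y]\le0$ has $J\le0$. A $\delta$-optimal output must thus have a mean with the same sign as $\mu$.

The exact solver returns $\pi(y|x)\propto\exp(a_2y/(\sqrt2\beta))$, which depends on neither $x$ nor $\mu$. The sign of the output's mean is therefore a randomized test of $\operatorname{sign}\mu$, based on at most $N$ independent prompts.

The KL divergence between the two prompt laws is at most $3\mu^2$. By Pinsker's inequality, the total variation between their $N$-fold products is at most $\sqrt{3N\mu^2/2}\le1/3$ when $N\le c\eta_0^{-2}$. For one of the two signs, the test errs with probability at least $1/3$. □
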